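\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\large\bf THE MEMORY OF THE HORIZON IN IMPULSE CONTROL\\ WITH A DECISION LAG ON A TORUS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract.} We ask whether the value function of an impulse control problem with a decision lag $\delta$ forgets a long horizon $T$. The data are independent of time and periodic in space. Under nondegenerate noise, the value function minus its linear growth converges exponentially fast. We then suppose that impulses are unrestricted, that the noise-free problem is strictly dissipative about one cycle on which the lag binds strictly, and that the impulse cost is affine near the impulse of that cycle. Without noise, the value function is then governed by a $\delta$-periodic profile in $T$. With nondegenerate noise of size $\e\to0$, we determine the profile for $\e^2\log T$ below a critical action $a^*$. It is an inf-convolution of the noise-free profile that depends on $\e^2\log T$, and it is nonconstant whenever the noise-free profile is. For constant impulse costs, and in an inventory model with fixed and proportional costs, the profile becomes flat at $a^*$, which gives the full joint limit $\e\to0$, $T\to\infty$.\par}

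\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space, equipped with the augmented filtration of $W$. For a noise level $\e\ge0$, consider the state equation in $\R^n$
\begin{equation}
X(s)=x+\int_0^sb(X(t))\,dt+\e\int_0^s\sigma(X(t))\,dW(t)+\sum_{\tau_i\le s}\xi_i,\qquad s\in[0,T].
\end{equation}
The $\tau_i$ are stopping times, and the impulse $\xi_i$ is chosen at time $\tau_i$ from a closed convex cone $K$. Following Li and Yong \cite{LY}, we fix a {\it decision lag} $\delta>0$ and an {\it elapsed time} $r\in[0,\delta]$, and require
$$\tau_1\ge\delta-r,\qquad \tau_{i+1}-\tau_i\ge\delta .$$
Impulses at time $T$ are exempt. The value function is
\begin{equation}
V_\e(T,r,x)=\inf\E\Big[\int_0^Tg(X(s))\,ds+h(X(T))+\sum_i\ell(\xi_i)\Big].
\end{equation}
Its first argument is the time to go. Our question is the following.

\medskip
\noindent{\bf Problem (LH).} Is there a constant $\lambda_\e$ such that $V_\e(T,r,x)-\lambda_\e T$ converges as $T\to\infty$? If so, how large must $T$ be, and what is seen before that?

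\medskip
The lag gives a specific reason to doubt convergence. A controller who would like to act more often than is allowed will act each time the lag expires. The impulse times then form a grid of mesh $\delta$, and the cost depends on where $T$ falls in that grid. In the HJB equation of \cite{LY}, this information is carried by the transport term $V_t+V_r$, which does not smooth it.

Long-run average impulse control has been studied extensively; see Lions--Perthame \cite{LP} and Palczewski--Stettner \cite{PS2}. Menaldi--Robin \cite{MR} constrain the intervention times, and Henningsson--Johannesson--Cervin \cite{HJC} impose a minimum time between impulses in a scalar linear system. These works concern the average cost and stationary strategies. The papers \cite{BP,LY,PS1} on lags and delays keep the horizon fixed. We know of no answer to Problem (LH) in this literature.

Related phenomena are known elsewhere. Value iteration for finite Markov decision processes can be asymptotically periodic \cite{SF}. Periodic parabolic equations converge by the strong maximum principle \cite{BS}, while time-periodic Hamilton--Jacobi equations need not converge \cite{FM}. Closest in spirit is the work of Freidlin--Koralov \cite{FK} on quasilinear parabolic equations at times $e^{a/\e^2}$. There the slow variable is the attractor occupied by the state. Here there is a single optimal cycle, and the slow variable is the position of the grid.

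We prove three results for periodic data. First, nondegenerate noise always gives exponential convergence (Theorem \ref{T1}). Second, suppose that the noise-free problem has one optimal cycle, of length $\delta$, in the sense of (H3) below. Then $V_0-\lambda T$ is governed by a $\delta$-periodic function $\f_0$ (Theorem \ref{T2}).

The main result, Theorem \ref{T3}, connects these two. It assumes in addition that the lag binds strictly and that the impulse cost is affine near the optimal impulse. To move the grid, the controller has to wait, and waiting is cheapest after an unusually favorable fluctuation. Among $T/\delta$ cycles there are fluctuations of every action below $a=\e^2\log T$. We show that, for $a$ below a critical value $a^*$, these fluctuations wear $\f_0$ down to a profile $\f_a$ given by a deterministic formula. For example, in the inventory model of Section 6, $\f_a$ is the largest function below $\f_0$ whose slope is at most
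$$\Big(\frac\delta2-\e\sqrt{2\delta\log T}\Big)^2-\frac{\ell_0}\delta-\frac{\delta^2}{12},$$
where $\ell_0$ is the fixed cost. The horizon is forgotten when this quantity first reaches zero.

Section 2 recalls dynamic programming. Sections 3, 4 and 5 treat fixed noise, no noise and small noise, respectively. Section 6 works out two special cases, and Section 7 concludes. A stationary solution is constructed in the appendix.

\section{The Value Function and Dynamic Programming}

We use the following assumptions.

\medskip
\noindent{\bf(H1)} The maps $b,\sigma,g,h$ are Lipschitz on the torus $\T=\R^n/D\mathbb Z^n$, for some $D>0$. The cost $\ell$ is continuous and subadditive on $K$, and $\ell\ge\ell_0>0$.

\medskip
\noindent{\bf(H2)} The matrix $\sigma\sigma^\top$ is positive definite on $\T$.

\medskip
Assumption (H1) covers all time-independent periodic data allowed in \cite{LY}, as well as constant $\ell$. From now on, $X_s$ is the {\it uncontrolled} diffusion on $\T$, started at $x$ under $\E_x$, and $P_s$ is its semigroup. Lebesgue measure on $\T$ is normalized, $\|\cdot\|$ is the supremum norm, and $c,C$ are positive constants that may change from line to line. Inside expectations, $\int_0^\tau g$ stands for $\int_0^\tau g(X_s)\,ds$. Put
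$$N[f](x)=\inf_{\xi\in K}\{\ell(\xi)+f(x+\xi)\},$$
and write $v=V_\e(\cdot,\delta,\cdot)$, $U=V_\e(\cdot,0,\cdot)$ and $\psi(t,\cdot)=N[U(t,\cdot)]$.

Under (H1), $V_\e$ is continuous, $v(0,\cdot)=\min\{h,N[h]\}$, $v\le\psi$, and
\begin{equation}\label{D1}
V_\e(t,r,x)=\E_x\Big[\int_0^sg+v(t-s,X_s)\Big],\qquad s=(\delta-r)\wedge t .
\end{equation}
Moreover, for $0\le s\le t$,
\begin{equation}\label{D2}
v(t,x)=\inf_{\tau\le s}\E_x\Big[\int_0^\tau g+\psi(t-\tau,X_\tau)\one_{\tau<s}+v(t-s,X_s)\one_{\tau=s}\Big].
\end{equation}
The infimum is attained at the first time when $v=\psi$, capped at $s$. This is the dynamic programming principle of \cite[Section 3]{LY} in optimal stopping form; see also \cite{BP,PS1}. It follows by induction over intervals of length $\delta$: on each of them $\psi$ is already known, and \eqref{D2} is a standard stopping problem. Coercivity of $\ell$ is not needed, because approximate minimizers in $N$ suffice.

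More generally, let $v$ be continuous on $[0,\infty)\times\T$. For $t\ge\delta$, define $U$ by \eqref{D1} with $r=0$, and set $\psi=N[U]$. We call $v$ a {\it solution} if $v\le\psi$ for $t\ge\delta$ and \eqref{D2} holds for $t-s\ge\delta$. Adding a constant or shifting time forward preserves solutions. Taking $\tau=s=\delta$ shows that $v\le U$ for $t\ge2\delta$.

\begin{lemma}\label{comp}
Let {\rm(H1)} hold and $t_0\ge\delta$. If two solutions satisfy $v_1\le v_2$ on $[t_0-\delta,t_0]\times\T$, then $v_1\le v_2$ at all later times. Every solution is uniformly continuous in $t$, uniformly in $x$.
\end{lemma}

\begin{proof}
We have $\psi_1\le\psi_2$ on $[t_0,t_0+\delta]$. By \eqref{D2} with $s=t-t_0$, also $v_1\le v_2$ there. Now repeat. For the last claim, compare $v(\cdot+s,\cdot)$ with $v$ plus or minus a constant.
\end{proof}

A solution of the form $\lambda_\e t+w_\e(x)$ is called {\it stationary}. We associate with it the functions
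\begin{equation}\label{stat}
\bar V_\e(r,x)=\E_x\Big[\int_0^{\delta-r}(g-\lambda_\e)+w_\e(X_{\delta-r})\Big],\qquad u_\e=\bar V_\e(0,\cdot).
\end{equation}

\section{Convergence under Nondegenerate Noise}

\begin{theorem}\label{T1}
Let {\rm(H1)--(H2)} hold and $\e>0$. There are a stationary solution $\lambda_\e t+w_\e$ and a rate $\theta>0$, both independent of $h$, such that
$$\|V_\e(T,\cdot,\cdot)-\lambda_\e T-\bar V_\e-c_h\|\le Ce^{-\theta T},\qquad T\ge0,$$
for some constants $c_h\in\R$ and $C$.
\end{theorem}

We drop the subscript $\e$ in this section. Since $\sigma\sigma^\top$ is Lipschitz, the generator can be written in divergence form with bounded drift. By \cite{Ar}, the transition density of $X$ is continuous and strictly positive for positive times. The same holds inside an open ball for the process killed on leaving that ball. Let $c_0>0$ be the minimum of the density at time $\delta$.

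The proof uses two lemmas. The first is proved in the appendix.

\begin{lemma}\label{exist}
A stationary solution exists.
\end{lemma}

\begin{lemma}\label{harnack}
Let $B$ be a small open ball and $B'$ the concentric ball of half the radius. Let $t\ge\delta$, and let $v_1,v_2$ be solutions with $G=v_1-v_2\ge0$ on $[t-\delta,\infty)\times\T$. If $v_1<\psi_1$ on $[t,\infty)\times B$, then
$$G\ge c_B\int_{B'}G(t,y)\,dy\qquad\text{on }[t+3\delta,t+4\delta]\times\T,$$
where $c_B>0$ depends only on $B$, $\delta$ and the diffusion.
\end{lemma}

\begin{proof}
Write $\bar G(s)=\int_\T G(s,y)\,dy$. For $s\ge t$,
$$(\psi_1-\psi_2)(s,\cdot)\ge\min(U_1-U_2)(s,\cdot)\ge c_0\bar G(s-\delta).$$
Use the optimal time $\tau$ for $v_1$ in \eqref{D2} for both solutions. For $t'-s\ge t$ this gives
\begin{equation}\label{G}
G(t',x)\ge\E_x\big[c_0\bar G(t'-\tau-\delta)\one_{\tau<s}+G(t'-s,X_s)\one_{\tau=s}\big].
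\end{equation}
Take $s=t'-t$. On paths that stay in $B$ we have $\tau=s$. Hence
$$G\ge q:=c\int_{B'}G(t,y)\,dy\qquad\text{on }[t+\delta,t+3\delta]\times B'.$$
Now let $t'\in[t+3\delta,t+4\delta]$ and $s=\delta$. On $\{X_\delta\in B'\}$, the integrand in \eqref{G} is at least $c_0|B'|q$, whether or not $\tau<\delta$. This event has probability at least $c_0|B'|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $f=v-\lambda t-w$, and let $M^+(t)$ and $M^-(t)$ be its maximum and minimum on $[t-\delta,t]\times\T$. By Lemma \ref{comp}, $M^+$ is nonincreasing and $M^-$ is nondecreasing. Put $c_h=\lim M^+(t)$.

The open set $O=\{w<N[u]\}$ contains a ball $B_0$ on which $u<\min u+\ell_0/2$, because $w\le u$ and $N[u]\ge\min u+\ell_0$. For a ball $B\subset O$, apply Lemma \ref{harnack} to the stationary solution raised by $M^+(t)$ and to $v$. This gives
\begin{equation}\label{Mplus}
M^+(t)-M^+(t+4\delta)\ge c_B\int_{B'}\big(M^+(t)-f(t,y)\big)\,dy .
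\end{equation}
As $f$ is bounded, $f(t,\cdot)\to c_h$ in $L^1(O)$.

We claim that this convergence holds in $L^1(\T)$. We may assume that $\T\setminus O$ has positive measure. Let $\tau$ be its hitting time. Then $\nu(ds)=\int_O\Pp_x(\tau\in ds)\,dx$ is a nonzero measure on $[0,\delta)$. Apply \eqref{G} with $G=M^+(t)-f$, $t'=t+2\delta$ and $s=\delta$, and integrate over $O$. We obtain
$$\int_{[0,\delta)}\int_\T\big(M^+(t)-f(t+\delta-s,y)\big)\,dy\,\nu(ds)\to0 .$$
The inner integral is nonnegative and equicontinuous in $s$, by Lemma \ref{comp}. It therefore tends to zero at any fixed $s$ in the support of $\nu$. This proves the claim.

It follows that $U(t,\cdot)-\lambda t-u=P_\delta f(t-\delta,\cdot)\to c_h$ uniformly. For large $t$ we thus have $v\le U<\min U+\ell_0\le\psi$ on $B_0$. Lemma \ref{harnack} now applies with $v_1=v$, and gives
$$M^-(t+4\delta)-M^-(t)\ge c_{B_0}\int_{B_0'}\big(f(t,y)-M^-(t)\big)\,dy .$$
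Adding \eqref{Mplus}, we see that $M^+-M^-$ eventually contracts by the factor $1-c_{B_0}|B_0'|$ over each time $4\delta$. Finally, \eqref{D1} extends the estimate to all $r$.
\end{proof}

\section{The Problem without Noise}

Let $\Phi_s$ be the flow of $b$. The cost of moving from $y$ to $z$ on $\T$ is
$$L(y,z)=\inf\{\ell(\xi):y+\xi=z\text{ in }\T\}.$$

\medskip
\noindent{\bf(H3)} $K=\R^n$, and $\ell$ is either constant or tends to infinity at infinity. There are $\lambda\in\R$, $z^*\in\T$ and $\chi\in C(\T)$ such that, with $A(z,s)=\int_0^s(g(\Phi_tz)-\lambda)\,dt$, the following hold.

(i) $\min_zA(z,s)\to\infty$ as $s\to\infty$.

(ii) For $z,z'\in\T$ and $s\ge\delta$, the {\it slack}
$$e(z,s,z')=A(z,s)+L(\Phi_sz,z')+\chi(z')-\chi(z)$$
is nonnegative. It vanishes at $(z^*,\delta,z^*)$, and it is positive if $(z,s)\ne(z^*,\delta)$.

\medskip
Under (H3), $L$ is continuous. Condition (i) says that never intervening is worse than the average cost $\lambda$. Condition (ii) says that $\lambda$ is achieved by jumping to $z^*$ each time the lag expires, and it certifies that this is the only optimal cycle. It is a form of the strict dissipativity condition of turnpike theory \cite{GM}. We put $y^*=\Phi_\delta z^*$.

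A {\it route} $\gamma$ from $(r,x)$ is a finite nonempty list of impulse times and landing points that obeys the lag and whose last landing point is $z^*$. Its {\it duration} $|\gamma|$ is its last impulse time. Its {\it cost} $J(x,\gamma)$ is the sum of its impulse costs and of the integral of $g-\lambda$ over $[0,|\gamma|]$, in the noise-free system. For a continuous $\delta$-periodic function $\f$, set
$$\cE\f(t,r,x)=\inf_\gamma\{J(x,\gamma)+\f(t-|\gamma|)\}.$$
This is the analogue of representation by a Peierls barrier in weak KAM theory \cite{FM}. Any route can be prolonged by the optimal cycle at no cost. Therefore
\begin{equation}\label{E}
\cE\f(t,r,x)=\inf_{s\ge\delta-r,\ z\in\T}\{A(x,s)+L(\Phi_sx,z)+\cE\f(t-s,0,z)\}.
\end{equation}
A route from $(0,z)$ costs $\chi(z)-\chi(z^*)$ plus the sum of its slacks, so $\cE\f$ is bounded. By (H3)(i), only a bounded range of $s$ matters in \eqref{E}. Hence $\cE\f$ is continuous.

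For $\f=0$ there is no dependence on $t$. We write $w_0=\cE0(\delta,\cdot)$ and $u_0=\cE0(0,\cdot)$. Then
\begin{equation}\label{u0}
\begin{gathered}
u_0(z)=A(z,\delta)+w_0(\Phi_\delta z),\qquad u_0(z^*)=0,\\
u_0(z)>\chi(z)-\chi(z^*)\quad\text{for }z\ne z^*.
\end{gathered}
\end{equation}

\begin{theorem}\label{T2}
Let {\rm(H1)} and {\rm(H3)} hold. There is a continuous $\delta$-periodic function $\f_0$ with $\cE\f_0(t,0,z^*)=\f_0(t)$ such that
$$\|V_0(T,\cdot,\cdot)-\lambda T-\cE\f_0(T,\cdot,\cdot)\|\to0\qquad\text{as }T\to\infty .$$
\end{theorem}

\begin{proof}
A control splits $[0,T]$ into a first piece, some complete cycles and a last piece. Up to bounded terms, its cost minus $\lambda T$ is the sum of the slacks of the cycles and of the values of $A$ on the two end pieces. Thus $V_0-\lambda T$ is bounded below. Repeating the optimal cycle shows that it is bounded above.

The function $q(t)=V_0(t,0,z^*)-\lambda t$ is uniformly continuous and satisfies $q(t+\delta)\le q(t)$. Hence $q(t+j\delta)$ decreases uniformly, as $j\to\infty$, to a continuous periodic function $\f_0(t)$.

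Following a route and then continuing optimally gives $V_0-\lambda T\le\cE\f_0+o(1)$. This is uniform: by compactness, finitely many routes, slightly delayed, serve all $(T\bmod\delta,r,x)$ to any given accuracy.

Conversely, take a control that is optimal up to $1/T$. Its pieces have bounded length, by (H3)(i), and its slacks have a bounded sum. So one of its landing points is within $o(1)$ of $z^*$. Move this point to $z^*$, keeping all the times and all the other landing points. The cost changes by $o(1)$. The new control begins with a route $\gamma$, and its cost minus $\lambda T$ is at least
$$J(x,\gamma)+q(T-|\gamma|)\ge\cE\f_0(T,r,x).$$
This proves the convergence. Evaluating it at $(0,z^*)$ gives the identity for $\f_0$.
\end{proof}

\section{Small Noise and Exponentially Long Horizons}

When $\f_0$ is nonconstant, Theorems \ref{T1} and \ref{T2} describe different behaviors. We now find the transition between them. For a vector $k\in\R^n$, put
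$$m(y)=g(y)-\lambda-\langle k,b(y)\rangle .$$
The excess cost of waiting for a time $s$ from $y$ and then jumping to $z$ is
$$\pi(y,s,z)=A(y,s)+L(\Phi_sy,z)+u_0(z)-w_0(y).$$
By \eqref{E}, its minimum over $s\ge0$ and $z\in\T$ is zero. We call $y$ {\it rigid} if

(R1) $\pi(y,\cdot,\cdot)$ vanishes only at $(0,z^*)$;

(R2) $L(y',z)=L(y,z^*)+\langle k,(z-z^*)-(y'-y)\rangle$ for $(y',z)$ near $(y,z^*)$;

(R3) $m(y)>0$.

\noindent At a rigid state, $w_0(y)=L(y,z^*)$ and $m(y)$ is the marginal cost of waiting.

\medskip
\noindent{\bf(H4)} For some $k$, fixed from now on, (R2) and (R3) hold at $y^*$.

\medskip
Thus the impulse cost is affine near the optimal impulse, and the lag binds strictly. Next, introduce the action
$$I(z,y)=\min\Big\{\frac12\int_0^\delta|f|^2:\ \dot x=b(x)+\sigma(x)f,\ x(0)=z,\ x(\delta)=y\text{ in }\T\Big\},$$
and set
$$E_a=\{y:I(z^*,y)\le a\},\qquad a^*=\inf\{I(z^*,y):y\text{ is not rigid}\}.$$
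Under (H2), $I$ is finite and continuous, and $E_0=\{y^*\}$. The map $a\mapsto E_a$ is continuous in the Hausdorff distance: from the right by compactness, and from the left because $f$ can be multiplied by a factor slightly below one.

We use the Freidlin--Wentzell estimates in the following form \cite[Section 5.6]{DZ}. If $z_\e\to z$, then the law of $X_\delta$ under $\Pp_{z_\e}$ satisfies the large deviation principle with speed $\e^{-2}$ and rate function $I(z,\cdot)$.

A {\it detour of level $a$} is a point $y\in E_a$ together with a route $\gamma$ from $(\delta,y)$. Its {\it price} is $J(y,\gamma)-w_0(y)\ge0$. For $0\le a<a^*$, define
\begin{equation}\label{phia}
\f_a(t)=\inf\Big\{\sum_j\big[J(y_j,\gamma_j)-w_0(y_j)\big]+\f_0\Big(t-\sum_j|\gamma_j|\Big)\Big\},
\end{equation}
where the infimum is over finite, possibly empty, families of detours of level $a$. For $a=0$ this returns $\f_0$, by the identity in Theorem \ref{T2}.

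\begin{theorem}\label{T3}
Let {\rm(H1)--(H4)} hold, and let $\lambda_\e$ be as in Theorem \ref{T1}.

{\rm(i)} We have $0<a^*<\infty$. On $[0,a^*)$, the map $a\mapsto\f_a$ is nonincreasing and continuous in the supremum norm. Each $\f_a$ has the same minimum and the same minimizers as $\f_0$. In particular, it is nonconstant if $\f_0$ is.

{\rm(ii)} If $\e\to0$ and $T\to\infty$ with $\limsup\e^2\log T<a^*$, then
\begin{equation}\label{main}
\big\|V_\e(T,\cdot,\cdot)-\lambda_\e T-\cE\f_{\e^2\log T}(T,\cdot,\cdot)\big\|\to0 .
\end{equation}
In particular, $V_\e(T,0,z^*)=\lambda_\e T+\f_{\e^2\log T}(T)+o(1)$.

{\rm(iii)} Suppose also that $\ell$ is constant, or that $\min_{E_a}m\to0$ as $a\uparrow a^*$. Then $\f_a\to\min\f_0$ uniformly as $a\uparrow a^*$. If we set $\f_a\equiv\min\f_0$ for $a\ge a^*$, then \eqref{main} holds as $\e\to0$ and $T\to\infty$, with no relation between them.
\end{theorem}

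In case (iii), a nonconstant profile therefore survives until $T=e^{(a^*+o(1))/\e^2}$. After that, the value corresponds to the best position of the grid, not to an average over positions.

We prepare the proof with three lemmas. Assumptions (H1)--(H4) are in force for the rest of the section.

\begin{lemma}\label{rigid}
The rigid states form a proper open subset of $\T$ containing $y^*$. Let $E\ni y^*$ be a compact set of rigid states. There are $\kappa,s_0>0$ such that, for all $y\in E$:

{\rm(a)} if $|y'-y|\le\kappa$ and $|z-z^*|\le\kappa$, then the identity in {\rm(R2)} holds and $m(y')\ge\kappa$;

{\rm(b)} if $s\le s_0$ and $|z-z^*|\le\kappa$, then $|\Phi_sy-y|\le\kappa/2$ and
\begin{equation}\label{split}
\pi(y,s,z)=\int_0^sm(\Phi_ty)\,dt+\pi(y^*,0,z).
\end{equation}
Moreover, $\pi$ has a positive lower bound for $y\in E$ and $(s,z)$ outside any given neighborhood of $(0,z^*)$.
\end{lemma}

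\begin{proof}
We have $\pi(y^*,s,z)=e(z^*,\delta+s,z)+u_0(z)-\chi(z)+\chi(z^*)$. So $y^*$ satisfies (R1), by \eqref{u0}. A minimum point $y$ of $u_0$ is not rigid, since $w_0(y)\le u_0(y)\le0<L(y,z^*)$.

Conditions (R2) and (R3) are open. If $y'$ is near a rigid $y$, the minimizers of $\pi(y',\cdot,\cdot)$ are near $(0,z^*)$. In that region, by (R2), $\pi(y',s,z)$ equals $\int_0^sm(\Phi_ty')\,dt+\pi(y,0,z)$ up to a term depending only on $y'$. Hence $y'$ satisfies (R1). The remaining claims follow from the same computation, compactness and (H3)(i).
\end{proof}

\begin{lemma}\label{limit}
Normalize $w_\e$ by $u_\e(z^*)=0$. As $\e\to0$, we have $\lambda_\e\to\lambda$, and $\bar V_\e\to\cE0$ uniformly. The function $V_\e-\lambda_\e T$ is bounded uniformly in $T$ and in small $\e$. Also, $V_\e\to V_0$ uniformly for bounded $T$.
\end{lemma}

\begin{proof}
We repeatedly use that $\E_x\sup_{s\le S}|X_s-\Phi_sx|\to0$ uniformly in $x$, for each $S$. With \eqref{D1}--\eqref{D2}, this gives the last claim by induction over intervals of length $\delta$.

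Clearly $\lambda_\e\ge\min g$. Since $w_\e\le L(\cdot,z^*)+u_\e(z^*)$, formula \eqref{stat} gives
$$\E_{z^*}\Big[\int_0^\delta(g-\lambda_\e)+L(X_\delta,z^*)\Big]\ge0 .$$
Hence $\lambda_\e\le\lambda+o(1)$. By (H3)(i), there is then an $S_1$ such that $\E_x\int_0^{S_1}(g-\lambda_\e)\ge1$ for all $x$ and small $\e$. Rounding a bounded stopping time $\tau$ up to a multiple of $S_1$ gives
$$\E_x\int_0^\tau(g-\lambda_\e)\ge\E_x\tau/S_1-C .$$

Normalize temporarily by $\min u_\e=0$. The functions $N[u_\e]$ are equicontinuous and take values in $[0,\max L]$, so $w_\e\le\max L$. The last display and \eqref{D2}, with $s\ge S_1\|w_\e\|$, give $w_\e\ge-C$. Lemma \ref{comp} now gives the uniform bound on $V_\e-\lambda_\e T$.

Along a subsequence, $\lambda_\e\to\lambda'\le\lambda$ and $N[u_\e]$ converges uniformly. Apply \eqref{D2} with $s$ fixed and so large that $\tau=s$ is too expensive. It shows that $w_\e$ and $u_\e$ converge uniformly, and that the limit $u$ of $u_\e$ satisfies
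$$u(z)=\min_{s\ge\delta,\ z'}\{A(z,s)+(\lambda-\lambda')s+L(\Phi_sz,z')+u(z')\}.$$
Follow successive minimizers from $z$. The nonnegative quantities $e(z_j,s_j,z_{j+1})+(\lambda-\lambda')s_j$ have a finite sum. Thus $\lambda'=\lambda$ and $z_j\to z^*$. Stopping at $z_j$ and moving that landing point to $z^*$ gives $u(z)\ge u_0(z)+u(z^*)$ in the limit. The reverse inequality follows by using the equation along any route. This identifies the limit of $u_\e$, and \eqref{E} then identifies the limit of $\bar V_\e$.
\end{proof}

An error $o(1)$ per cycle is useless over exponentially many cycles. The next lemma supplies a subsolution whose error is exponentially small.

Adding a detour in \eqref{phia}, and comparing with an immediate jump to $z^*$, shows that
\begin{equation}\label{flat}
\cE\f_a(t,\delta,y)=w_0(y)+\f_a(t),\qquad y\in E_a .
\end{equation}
Fix $0<a''<a'<a^*$ and $\eta\in(0,1)$. Let $E=E_{a'}$, and take $\kappa,s_0$ from Lemma \ref{rigid}. Choose an open ball $\cN$ about $z^*$, of radius at most $\kappa$, such that $\Phi_\delta\cN\subset E$ and, for small $\e$,
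\begin{equation}\label{LD}
\sup_{z\in\cN}\Pp_z(X_\delta\notin E)\le e^{-a''/\e^2}.
\end{equation}
Let $\f$ be either $0$ or $\f_{a'}$, and put $F(t,z)=\cE\f(t,0,z)-u_0(z)$. By \eqref{flat} and \eqref{E},
\begin{equation}\label{F}
F(t,\cdot)=\f(t)\ \text{ on }\cN,\qquad \pi(y,s,z)+F(t-s,z)\ge\f(t)\ \text{ for }y\in E .
\end{equation}
Let $c_1>0$ be the infimum of $\pi$ over $y\in E$ and $(s,z)\notin[0,s_0)\times\cN$. Put
$$\Theta=\big(\chi-u_0-\max(\chi-u_0)\big)\one_{\T\setminus\cN}\le0,$$
and choose $\eta'\in(0,\eta]$ with $\eta'\|\Theta\|\le\eta c_1/2$. Our subsolution is
$$\Psi(t,z)=u_\e(z)+(1-\eta)F(t,z)+\eta'\Theta(z).$$
It is $\delta$-periodic in $t$. Let $M$ bound $|V_\e-\lambda_\e T|$, $|w_\e|$, $|\cE\f|$, $|N[\Psi]|$ and $|N[u_\e]|+|\f|$ for all small $\e$. Choose $S$ with $\min A(\cdot,S)\ge2M+3$, and set
$$H(t,y)=\inf_{\tau\le S}\E_y\Big[\int_0^\tau(g-\lambda_\e)+N[\Psi(t-\tau,\cdot)](X_\tau)\one_{\tau<S}-M\one_{\tau=S}\Big].$$

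\begin{lemma}\label{key}
For small $\e$ and all $t$,
\begin{gather}
H(t,y)\ge N[u_\e](y)+(1-\eta)\f(t),\qquad y\in E,\label{K1}\\
\E_z\Big[\int_0^\delta(g-\lambda_\e)+H(t,X_\delta)\Big]\ge\Psi(t,z)-Ce^{-a''/\e^2},\qquad z\in\T.\label{K2}
\end{gather}
\end{lemma}

\begin{proof}
Start from $y\in E$ and put $Z_s=\e\int_0^s\sigma(X)\,dW$. Let $\rho$ be the first time when $|Z_s|=\zeta$, capped at $S$. Here $\zeta>0$ is small and independent of $\e$. By Gronwall's inequality, $|X_s-\Phi_sy|\le C\zeta$ for $s\le\rho$. Define
\begin{multline*}
Y(s,z)=\int_0^s(g(X)-\lambda_\e)+L(X_s,z)+\Psi(t-s,z)\\
-N[u_\e](y)-(1-\eta)\f(t)+\langle k,Z_s\rangle .
\end{multline*}
We claim that $Y(s,z)\ge cs$ for all $s\le\rho$ and $z\in\T$, if first $\zeta$ and then $\e$ are chosen small.

Suppose $s<s_0$ and $z\in\cN$. Then $L(X_s,z)=L(y,z)-\langle k,X_s-y\rangle$ and $L(y,z)+u_\e(z)\ge N[u_\e](y)$. By \eqref{F} and \eqref{split}, $\f(t)-\f(t-s)\le\int_0^sm(\Phi_{t'}y)\,dt'$. Therefore
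$$Y(s,z)\ge\int_0^s\big[m(X_{t'})+\lambda-\lambda_\e-(1-\eta)m(\Phi_{t'}y)\big]\,dt'\ge\frac{\eta\kappa}2s .$$
For all other $(s,z)$, up to an error that vanishes with $\zeta$ and $\e$, $Y(s,z)$ equals
$$\eta\pi(y,s,z)+(1-\eta)\big[\pi(y,s,z)+F(t-s,z)-\f(t)\big]+\eta'\Theta(z)\ge\eta c_1/2 .$$
This proves the claim.

Given $\tau\le S$, subtract the right side of \eqref{K1} from the integrand defining $H$, and add the centered variable $\langle k,Z_{\tau\wedge\rho}\rangle$. On $\{\tau\le\rho,\ \tau<S\}$, the result is at least $c\tau$, by the claim. On $\{\tau=\rho=S\}$, it is at least $1$, by the choice of $S$. On $\{\rho<\tau\}$, it is at least $-C$, and $|Z_{\tau\wedge\rho}|=\zeta$. After adjusting the constants, its expectation is thus at least
$$c\,\E_y(\tau\wedge\rho)-C\zeta^{-2}\E_y|Z_{\tau\wedge\rho}|^2\ge(c-C\e^2\zeta^{-2})\,\E_y(\tau\wedge\rho)\ge0 .$$
This proves \eqref{K1}.

For $z\in\cN$, inequality \eqref{K2} follows from \eqref{K1}, \eqref{LD}, \eqref{stat} and $N[u_\e]\ge w_\e$.

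Now let $z\notin\cN$. By the choice of $S$ and the periodicity of $\Psi$, the left side of \eqref{K2} minus $\Psi(t,z)$ is at least
$$\inf_{s\ge\delta,\ z'}\big\{Q+(1-\eta)[F(t-s,z')-F(t,z)]+\eta'[\Theta(z')-\Theta(z)]\big\}-o(1),$$
where $Q=A(z,s)+L(\Phi_sz,z')+u_0(z')-u_0(z)$. By \eqref{E}, both $Q$ and $Q+F(t-s,z')-F(t,z)$ are nonnegative. Since $z\notin\cN$,
$$Q+\Theta(z')-\Theta(z)\ge e(z,s,z')\ge c>0 .$$
Combining these three inequalities with weights $\eta-\eta'$, $1-\eta$ and $\eta'$ shows that the infimum is at least $\eta'c$. This absorbs the error $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
{\it Step 1: part {\rm(i)}.} Lemma \ref{rigid} gives $0<a^*<\infty$. Monotonicity in $a$ and the equality of the minima are immediate from \eqref{phia}. Each $\f_a$ inherits the modulus of continuity of $\f_0$.

Fix $\bar a\in(0,a^*)$ and apply Lemma \ref{rigid} to $E_{\bar a}$. Consider a detour starting at $y_1\in E_{\bar a}$, with landing points $z_i$. Let $s_i$ be the time it waits, while free to act, before its $i$-th impulse, and put $y_{i+1}=\Phi_\delta z_i$. By \eqref{u0}, its price is $\sum_i\pi(y_i,s_i,z_i)$. Its duration is $\sum_is_i$ modulo $\delta$.

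If the price is small, induction shows that every $(s_i,z_i)$ is near $(0,z^*)$ and that every $y_i$ is in $E_{\bar a}$. Then \eqref{split} bounds the price below by $\kappa\sum_is_i$. Consequently, every detour of level $\bar a$ satisfies
\begin{equation}\label{price}
\text{price}\ge c\operatorname{dist}(|\gamma|,\delta\mathbb Z).
\end{equation}
So $\f_{\bar a}(t)\ge\min_s\{c\operatorname{dist}(s,\delta\mathbb Z)+\f_0(t-s)\}$. This proves the statement about minimizers.

Only detours with price at most $\operatorname{osc}\f_0$ matter in \eqref{phia}, and for these $s_1$ is bounded. Moving $y_1$ slightly within $E_{\bar a}$ changes only the term $\pi(y_1,s_1,z_1)$. It changes it by a factor $1+o(1)$, uniformly: use \eqref{split} near $(0,z^*)$ and the positive lower bound elsewhere. The Hausdorff continuity of $E_a$ now gives the continuity of $\f_a$.

\smallskip
{\it Step 2: the lower bound in {\rm(ii)}.} By Step 1, we may assume that $\e^2\log T\to a<a^*$. Take $a<a''<a'<a^*$ and $\f=\f_{a'}$. Write $\tilde U(t,z)=V_\e(t,0,z)-\lambda_\e t$. For a constant $C_0$ independent of $\eta$,
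$$\|\Psi-\cE\f_{a'}(\cdot,0,\cdot)\|\le C_0\eta+o(1).$$
Fix a large $t_0$, and put
$$\Delta(t)=\sup\{(\Psi-\tilde U)^+(s,z):t_0\le s\le t,\ z\in\T\}.$$
Theorem \ref{T2}, Lemma \ref{limit} and $\f_{a'}\le\f_0$ give $\Delta(t_0+S+\delta)\le(C_0+1)\eta+o(1)$.

For $t\ge t_0+S+\delta$, formula \eqref{D2} with $s=S$ gives
$$v(t-\delta,y)-\lambda_\e(t-\delta)\ge H(t,y)-\Delta(t-\delta).$$
By \eqref{D1} and \eqref{K2}, it follows that $(\Psi-\tilde U)(t,\cdot)\le\Delta(t-\delta)+Ce^{-a''/\e^2}$. Iterating,
$$\Delta(T)\le(C_0+1)\eta+o(1)+CTe^{-a''/\e^2},$$
and the last term tends to zero. One more application of \eqref{D1}--\eqref{D2}, together with \eqref{E}, gives
$$V_\e(T,r,x)-\lambda_\e T\ge\cE\f_{a'}(T,r,x)-(2C_0+1)\eta-o(1).$$
Now let $\eta\downarrow0$ and $a'\downarrow a$.

\smallskip
{\it Step 3: the upper bound in {\rm(ii)}.} Take $\f=0$ in Lemma \ref{key}. Then $\Psi\le u_\e$, so $H\le w_\e$. By \eqref{K1}, $w_\e=N[u_\e]$ on $E$.

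Let $z_\e$ minimize $L(y^*,\cdot)+u_\e$. For small $\e$ and every $y\in E$, the minimizers of $L(y,\cdot)+u_\e$ lie near $z^*$, and there this function depends on $y$ only through an additive constant. So $z_\e\to z^*$, and $z_\e$ is a minimizer for every $y\in E$.

A {\it standard cycle} starts at $z_\e$, lasts for a time $\delta$, and ends with a jump to $z_\e$. We measure running costs by $g-\lambda_\e$. By \eqref{stat} and \eqref{LD}, the expected cost of a standard cycle is
$$\E_{z_\e}\big[L(X_\delta,z_\e)+u_\e(z_\e)-w_\e(X_\delta)\big]\in[0,Ce^{-a''/\e^2}].$$
All the standard cycles started before $T$ therefore have total expected cost $o(1)$.

Pass to a subsequence along which $(T\bmod\delta,r,x)$ converges. Choose an initial route $\gamma$ and finitely many detours $(y_j,\gamma_j)$ that realize $\cE\f_a$ at the limit point up to $\eta$. Delaying $\gamma$ slightly makes it admissible for all nearby $r$. If $a=0$, no detours are needed. If $a>0$, Step 1 lets us take them of some level $a_1<a$.

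In the noisy system, follow the times and landing points of $\gamma$, with $z_\e$ as the last landing point. Then run standard cycles. For $j=1,2,\dots$ in turn, wait until a standard cycle reaches its final jump from within a small fixed distance of $y_j$. Replace that jump by the route $\gamma_j$, again ending at $z_\e$. The extra expected cost is the price of the detour, up to an arbitrarily small error.

Fix $a_2\in(a_1,a)$. By the large deviation lower bound, each trial succeeds with probability at least $e^{-a_2/\e^2}$. Hence, with probability tending to one, all detours are completed before $T/2$. If they are not, switch to a nearly optimal control at the next landing time. By Lemma \ref{limit}, this event contributes $o(1)$.

After the last detour, run standard cycles until the time to go is some $t_1\in[t_0,t_0+\delta)$, where $t_0$ is large and fixed. Then
$$t_1\equiv T-|\gamma|-\sum_j|\gamma_j|\pmod\delta .$$
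By Theorem \ref{T2} and Lemma \ref{limit}, $\tilde U(t_1,z_\e)\le\f_0(t_1)+\eta+o(1)$. Adding the costs proves the upper bound. The formula at $(0,z^*)$ follows from \eqref{flat} at $y^*$.

\smallskip
{\it Step 4: part {\rm(iii)}.} Waiting for a short time $s$ at $y\in E_a$ and then jumping to $z^*$ has price $m(y)s+O(s^2)$. Repeating this detour gives $\f_a\le\min\f_0+\delta\min_{E_a}m$. This gives the flattening in the second case.

Suppose instead that $\ell$ is constant. Take a nonrigid $\bar y\in E_{a^*}$. It is a limit of points of $E_a$ as $a\uparrow a^*$, so $A(\bar y,\cdot)\ge0$. By (R1) at $y^*$, the only minimizer of $u_0$ is $z^*$. Since $\bar y$ is not rigid, either $g(\bar y)=\lambda$ or $A(\bar y,s)=0$ for some $s>0$. In both cases there is $\bar s\ge0$ such that
$$A(\bar y,\bar s+s)\le Cs^2,\qquad 0\le s\le\delta .$$
For each integer $j\ge1$, every residue modulo $\delta$ has the form $j(\bar s+s)$ with $0\le s\le\delta/j$. Using $j$ equal detours from a point of $E_a$ close to $\bar y$, we get
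$$\limsup_{a\uparrow a^*}\max\f_a\le\min\f_0+C\delta^2/j .$$
So $\f_a\to\min\f_0$ in this case too.

Finally, choose $a\in(0,a^*)$ with $\max\f_a\le\min\f_0+\eta$. By (ii) and Lemma \ref{limit},
$$|v-\lambda_\e t-w_\e-\min\f_0|\le\eta+o(1)$$
on the time interval of length $\delta$ that ends at $e^{a/\e^2}$. By Lemma \ref{comp}, this bound holds at all later times. Together with \eqref{D1}, it proves \eqref{main} whenever $\liminf\e^2\log T\ge a^*$.
\end{proof}

\section{Two Special Cases}

For a constant impulse cost, the assumptions reduce to conditions on one finite-dimensional minimization. In this case an oscillation can only come from a strictly binding lag.

\begin{proposition}
Let {\rm(H1)} hold with $K=\R^n$ and $\ell\equiv\ell_0$. Put
$$\lambda=\inf_{z\in\T,\ s\ge\delta}\frac1s\Big(\ell_0+\int_0^sg(\Phi_tz)\,dt\Big).$$
Assume {\rm(H3)(i)}, so that the infimum is attained, say at $(z^*,s^*)$.

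{\rm(a)} If $g(\Phi_{s^*}z^*)=\lambda$, which is automatic when $s^*>\delta$, then $V_0-\lambda T$ converges for every $h$.

{\rm(b)} Otherwise, if the minimizer is unique and {\rm(H2)} holds, all three parts of Theorem \ref{T3} apply. Moreover, $\f_0$ is nonconstant already for $h=0$.
\end{proposition}

\begin{proof}
(a) The function $q(t)=\psi(t,x)-\lambda t$ does not depend on $x$. As in the proof of Theorem \ref{T2}, it is bounded and uniformly continuous, and
$$q(t+s)\le q(t)+\ell_0+A(z^*,s),\qquad s\ge\delta .$$
So $q$ is asymptotic to an $s^*$-periodic function $q_\infty$. Taking $s$ slightly above $s^*$ gives $q_\infty(t+s')\le q_\infty(t)+Cs'^2$ for small $s'>0$. Thus $q_\infty$ is nonincreasing, hence constant. Now apply \eqref{D1} and \eqref{D2} with a large fixed $s$.

(b) Here $s^*=\delta$ and $g(y^*)>\lambda$, so (H3)--(H4) hold with $\chi=0$ and $k=0$. Let $h=0$. The cost minus $\lambda T$ of a control from $(0,z^*)$ is the sum of its slacks plus $A(z,s)$ for its last piece. Hence $\min\f_0=\min A$.

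We have $A(z,0)=0$ and $A(z,s)\ge-\ell_0$ for $s\ge\delta$, while $A(z^*,s)<-\ell_0$ for $s$ slightly below $\delta$. So all minimizers of $A$ have $s$ in a compact subset of $(0,\delta)$. If $T\in\delta\mathbb Z$ and the slacks have a small sum, then \eqref{price} forces the length of the last piece to be near $\delta\mathbb Z$. Therefore $\f_0(0)>\min\f_0$.
\end{proof}

The second case is an inventory with unit demand rate. For $\alpha>0$, it satisfies all the assumptions of \cite{LY}.

\begin{proposition}
Let $n=d=1$, $b=-1$, $\sigma=1$, $K=\R$ and $\ell(\xi)=\ell_0+\alpha|\xi|$. Let $g(x)=x^2$ on $[-D/2,D/2]$, and let $h$ be Lipschitz on $\T$. Assume that $\alpha\ge0$, $0<\ell_0<\delta^3/6$ and $D\ge4\sqrt{\delta^2+2\alpha}$. Put $\mu=\ell_0/\delta+\delta^2/12$. Then all three parts of Theorem \ref{T3} apply, with
$$z^*=\frac\delta2,\qquad\lambda=\alpha+\mu,\qquad a^*=\frac{(\delta/2-\sqrt\mu)^2}{2\delta}.$$
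For $a<a^*$,
$$\f_a(t)=\min_{s\ge0}\{p(a)s+\f_0(t-s)\},\qquad p(a)=\Big(\frac\delta2-\sqrt{2\delta a}\Big)^2-\mu .$$
The profile $\f_0$ is nonconstant for the terminal cost $h=\chi$ given in the proof.
\end{proposition}

\begin{proof}
Let $\chi(x)=-\alpha x$ on $[-D/4,D/4]$, extended continuously to $\T$ with slope $\alpha$ elsewhere. Then $L(y,z)\ge\ell_0+\chi(y)-\chi(z)$, with equality if $-\delta\le y\le z\le\delta$. The function $\tilde g=g-\chi'-\alpha$ equals $x^2$ on $[-\delta,\delta]$ and is at least $\delta^2$ elsewhere. Also,
$$A(z,s)+\chi(\Phi_sz)-\chi(z)=\int_0^s(\tilde g(z-t)-\mu)\,dt .$$
For $0<\beta\le\delta/2$, we have
\begin{equation}\label{well}
\int_0^s(\tilde g(z-t)-\beta^2)\,dt\ge-\frac43\beta^3,
\end{equation}
with equality only at $(z,s)=(\beta,2\beta)$. The integral is nonnegative if $z\in[-\delta,-\beta]$. Both statements hold because a passage through $[-\beta,\beta]$ loses at most $4\beta^3/3\le\delta^3/6$, while a passage through $\T\setminus[-\delta,\delta]$ gains at least $3\delta^3/2$.

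Taking $\beta=\delta/2$ gives $e(z,s,z')\ge p(0)(s-\delta)$, where $p(0)>0$. With the equality case, this proves (H3).

The action is $I(z^*,y)=\operatorname{dist}(y,-\delta/2)^2/(2\delta)$. Suppose that $\beta=\delta/2-\sqrt{2\delta a}$ exceeds $\sqrt\mu$. Then $E_a=[-\delta+\beta,-\beta]$, and for $y\in E_a$,
$$A(y,s)+L(\Phi_sy,z)+u_0(z)-L(y,z^*)\ge p(a)s+u_0(z)-\chi(z)+\chi(z^*).$$
By \eqref{u0}, $y$ is rigid, with $k=\alpha$ and $m(y)=y^2-\mu$. The point $-\sqrt\mu$ is not rigid. This gives the value of $a^*$ and the condition in Theorem \ref{T3}(iii).

The same bounds show that the price of a detour is at least $p(a)$ times its total waiting time. Short waits at $y=-\beta$ approach this rate. This proves the formula for $\f_a$.

Finally, let $h=\chi$, so that an impulse at $T$ is never useful. The cost minus $\lambda T$ from $(0,z^*)$ is $\chi(z^*)$, plus the slacks, plus the integral of $\tilde g-\mu$ over the last piece. By \eqref{well} with $\beta=\sqrt\mu$, that integral is minimal only for a piece of length $2\sqrt\mu$ starting at $\sqrt\mu$. Such a piece can be entered from $y^*$ with zero slack. Since the slacks dominate $p(0)$ times the total waiting time, $\f_0$ is minimal only at $t\equiv2\sqrt\mu\pmod\delta$.
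\end{proof}

\section{Conclusion}

For time-independent periodic data, nondegenerate noise makes the problem with a decision lag forget its horizon. Under (H3)--(H4), if the noise-free profile is nonconstant, this takes a time at least exponential in $\e^{-2}$. In the meantime, the value function follows the periodic profile $\f_{\e^2\log T}$.

Two cases remain open. The first is an impulse cost that is curved at the optimal impulse, since Lemma \ref{key} uses that the cost is affine there. The second is the range $\e^2\log T\ge a^*$ when neither condition of Theorem \ref{T3}(iii) holds, for example when rigidity is first lost through a tie between two targets.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{exist}]
We use the vanishing discount method, as in \cite{LP}. For $\beta>0$, consider
\begin{align*}
u_\beta(z)&=\E_z\Big[\int_0^\delta e^{-\beta s}g(X_s)\,ds+e^{-\beta\delta}w_\beta(X_\delta)\Big],\\
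w_\beta(x)&=\inf_{\tau\le\infty}\E_x\Big[\int_0^\tau e^{-\beta s}g(X_s)\,ds+e^{-\beta\tau}N[u_\beta](X_\tau)\Big].
\end{align*}
This is a fixed point equation for a contraction of $C(\T)$ with ratio $e^{-\beta\delta}$. The contraction preserves the ball of radius $\|g\|/\beta$, so $\beta\|w_\beta\|\le\|g\|$.

Let $G=w_\beta-\min w_\beta$ and $\bar G=\int_\T G$. Let $\tau$ be the hitting time of the contact set $\{w_\beta=N[u_\beta]\}$. With constants independent of $\beta$, optimal stopping gives
\begin{equation}
\E_xG(X_{\tau\wedge s})-Cs\le G(x)\le P_sG(x)+Cs .\tag{A.1}
\end{equation}

We first bound $G$. The right inequality with $s=\delta$ gives $\|G\|\le C+C\bar G$. On the contact set,
$$G\ge\min u_\beta-\min w_\beta\ge c_0\bar G-C .$$
Start at a zero $x$ of $G$, and put $q=\Pp_x(\tau\le\delta)$. The left inequality in (A.1) gives $\E_xG(X_{\tau\wedge\delta})\le C$. Hence $q\bar G\le C$, and
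$$c_0\bar G\le\E_xG(X_\delta)\le C+q\|G\|\le C .$$
So $G$ is bounded uniformly in $\beta$.

By continuity of the transition density, the functions $u_\beta$ are now equicontinuous. So are the functions $N[u_\beta]$. Since $w_\beta\le N[u_\beta]$, with equality at $X_\tau$,
$$G(X_{\tau\wedge s})\ge G(X_s)-\big|N[u_\beta](X_{\tau\wedge s})-N[u_\beta](X_s)\big| .$$
With (A.1), this shows that $\|G-P_sG\|\to0$ as $s\to0$, uniformly in $\beta$. For each $s>0$ the functions $P_sG$ are equicontinuous, and therefore so are the functions $G$.

Along a sequence $\beta\to0$, we thus have $G\to w$ uniformly and $\beta\min w_\beta\to\lambda$. Subtract $\min w_\beta$ in the discounted form of \eqref{D2}, and pass to the limit with $s$ fixed. This shows that $\lambda t+w$ is a solution.
\end{proof}

\end{document}
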